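# Instance-Optimal Best Arm Identification under Pure and Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Best Arm Identification (BAI) is understood under pure Differential Privacy (DP) when the risk $\delta$ vanishes on a fixed instance. We determine its sample complexity when the risk, the number of arms, the means and the privacy budget all vary together. The result covers both pure DP and zero-concentrated DP (zCDP), for Bernoulli means bounded away from $0$ and $1$.

The answer is the value of one explicit program, which splits the risk between the scales of the gaps and charges a group-privacy transportation cost on each scale. We prove a lower bound, design a private test that attains this cost, and build an algorithm on the test. The bounds match up to a constant for every $\delta\le1/4$. Their ratio tends to $1$ as $\delta\to0$, uniformly in all the other parameters. In particular, we obtain the exact characteristic time under zCDP. We also show that the known characteristic time under pure DP can be too small by an unbounded factor, already for evenly spaced means.

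## 1 Introduction

An adaptive clinical trial assigns treatments one patient at a time, and stops once it can name the best one with error probability at most $\delta$. This is fixed-confidence BAI [Even-Dar et al., 2006; Garivier and Kaufmann, 2016]. The assignments, the size of the trial and its conclusion depend on the patients' outcomes, so publishing them calls for a privacy guarantee [Dwork et al., 2006]. The designer needs to know how many patients such a trial requires.

Jourdan and Azize [2025] answer this question within a factor $8$ in one limit: the privacy is pure, the instance and the budget $\epsilon$ are fixed, and $\delta\to0$. They leave non-asymptotic guarantees open. They also point to a quadratic optimal transport problem that should govern zCDP [Bun and Steinke, 2016], and leave it unsolved. We settle both questions for Bernoulli BAI with a single quantity $\Phi$, defined in Eq. (2). Appendix A reviews related work.

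**Contributions.**

**1. A lower bound at every risk.** Every private $\delta$-correct algorithm needs essentially $\Phi$ samples (Theorem 1). The cost of the risk and the cost of not knowing the scale of each gap combine with no loss in the constant.

**2. A joint private test.** Under zCDP, adding noise to each arm separately does not attain the transportation cost. One noisy goodness-of-fit statistic does, under both privacy definitions (Lemma 3).

**3. A matching algorithm.** Its expected sample complexity is $(1+\eta)\Phi$ plus lower-order terms and an iterated-logarithm term that depends only on the smallest gap (Theorem 4). The last term is unavoidable when one algorithm must serve all instances (Proposition 6). Instance by instance, the optimum is $(1+o(1))\Phi$ (Corollary 5).

## 2 Background: Best Arm Identification under Two Privacy Definitions

**BAI under Fixed Confidence.** There are $K\ge2$ Bernoulli arms with means $\mu\in(0,1)^K$ and a unique best arm $a^\star$, of mean $\mu^\star$. The gaps are $\Delta_a=\mu^\star-\mu_a$, and $\Delta_{\min}$ is the smallest positive one. The $i$-th pull of arm $a$ returns the entry $X_{a,i}$ of a table of independent rewards. An algorithm pulls arm $a$ a total of $N_a$ times, stops after $\tau=\sum_aN_a$ pulls, and recommends an arm. It is *$\delta$-correct* if, on every such instance, it stops with a wrong arm with probability at most $\delta$.

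**Privacy.** The output consists of all the actions, the stopping time and the recommendation. Let $P,P'$ be its laws on any two fixed tables that differ in one entry. The algorithm is *$\epsilon$-DP* if $P\le e^\epsilon P'$. It is *$\rho$-zCDP* if the Rényi divergences satisfy $D_\alpha(P\|P')\le\rho\alpha$ for all $\alpha>1$.

This is the neighbouring relation of Chen et al. [2024]. For pure DP it agrees with the definition of Jourdan and Azize, because a fixed action sequence determines which entries are read. For zCDP it is implied by privacy against an adversary who picks the differing reward adaptively [Jain et al., 2023].

We treat both definitions through the *group-privacy cost*
$$g(k)=(\sigma k)^\gamma,\qquad(\sigma,\gamma)=(\epsilon,1)\text{ for }\epsilon\text{-DP},\qquad(\sigma,\gamma)=(\sqrt\rho,2)\text{ for }\rho\text{-zCDP}.$$

**Main Goal.** Following Chen and Li [2016], let $\mathrm{OPT}(\mu,\delta)$ be the infimum, over private $\delta$-correct algorithms, of $\mathbb E_\mu[\tau]$ averaged over the $K!$ labelings of the arms. We want to compute it.

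**Notation.** Throughout, $\delta\le1/4$ and $L=\log(1/\delta)$. The Bernoulli relative entropy is $\mathrm{kl}$. The *scale* of a suboptimal arm is $r(a)=\lceil\log_2(1/\Delta_a)\rceil$. Set
$$h(\Delta,\ell)=\frac{\ell}{\Delta^2}+\frac{\ell^{1/\gamma}}{\sigma\Delta},\qquad h_a=h(\Delta_a,1),\qquad H=\sum_{a\ne a^\star}h_a,\qquad p_r=\frac1H\sum_{r(a)=r}h_a .$$
Write $h_{\max}=h(\Delta_{\min},1)$ and $c_r=h(2^{-r},1)$.

Fix $\chi\in(0,1/4]$. Sample complexity statements concern $\mu\in[\chi,1-\chi]^K$. Constants $C$ depend only on $\chi$, and constants $C_\eta$ only on $(\chi,\eta)$. None depends on $K,\mu,\delta,\epsilon$ or $\rho$.

## 3 Lower Bound at Every Risk

For means $p>q$ and sample sizes $n_1,n_2\ge0$, define the *transportation cost*
$$W(n_1,n_2;p,q)=\min_{q\le z_2\le u\le z_1\le p}\Big\{g\big(n_1(p-z_1)+n_2(z_2-q)\big)+n_1\mathrm{kl}(z_1,u)+n_2\mathrm{kl}(z_2,u)\Big\}.\tag{1}$$
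The two arms are brought to a common mean $u$. Part of the move is made by editing rewards, at cost $g$, and the rest by a statistical fluctuation. With $W_a(n)=W(n_{a^\star},n_a;\mu^\star,\mu_a)$, define
$$\Phi(\mu,\delta)=\min\Big\{\sum_an_a\ :\ n\in\mathbb R_+^K,\ \ \sum_r\ \max_{a:\,r(a)=r}e^{-W_a(n)}\le\delta\Big\},\tag{2}$$
where $r$ ranges over the nonempty scales.

**Theorem 1.** *Under $\epsilon$-DP or $\rho$-zCDP, for every $\eta>0$,*
$$\mathrm{OPT}(\mu,\delta)\ge\max\big\{(1-2\delta-\eta)\,\Phi(\mu,\delta)-C_\eta H,\ \ H/C\big\}.$$

**Comments.** (a) Up to constants (Lemma 8),
$$\Phi\asymp\sum_{a\ne a^\star}\Big(\frac{\ell_a}{\Delta_a^2}+\frac{\ell_a^{1/\gamma}}{\sigma\Delta_a}\Big),\qquad\ell_a=\log\frac1{\delta\,p_{r(a)}}.\tag{3}$$
Hence $\Phi\ge H\sqrt L/C$, and the term $C_\eta H$ is uniformly negligible as $\delta\to0$. Under pure DP, Eq. (3) is $H$ times the sum of $L$ and the entropy of $(p_r)$. Under zCDP it has no such additive form.

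(b) Replacing the sum over scales in Eq. (2) by a maximum gives
$$T(L)=\min\Big\{\sum_an_a:\ \min_{a\ne a^\star}W_a(n)\ge L\Big\}.$$
We have $T(L)\le\Phi\le T(L+\log K)$, so $\Phi\sim T(L)$ when $\log K=o(L)$. Under pure DP, $W_a$ is the transportation cost $W_a^{\epsilon}$ of Jourdan and Azize, and $T(L)=T^\star_\epsilon L$ with their characteristic time.

(c) Under zCDP, the identity $\rho k^2=\sup_{\epsilon\ge0}\{\epsilon k-\epsilon^2/(4\rho)\}$ and Sion's minimax theorem give $W_a=\sup_{\epsilon\ge0}\{W^\epsilon_a-\epsilon^2/(4\rho)\}$. Rescaling $n$ by $L$,
$$\frac{T(L)}L=\min\Big\{\sum_an_a\ :\ \min_{a\ne a^\star}\ \sup_{\epsilon\ge0}\Big(W_a^\epsilon(n)-\frac{\epsilon^2}{4\rho L}\Big)\ge1\Big\}.\tag{4}$$
This is the characteristic time under zCDP. It depends on privacy and risk only through $\rho\log(1/\delta)$, and each alternative arm has its own effective $\epsilon$.

**Proof Sketch and Techniques.** Consider a large set of arms with nearly equal, very small gaps, and an arm $a$ with a much larger gap. Suppose $a$ is often abandoned after few pulls. By symmetry and group privacy, a definite fraction of the small-gap arms must be abandoned after a similar number of pulls. These events add up over the scales of $a$. Their total probability is at most $2\delta$, because a small-gap arm pulled so rarely could have been the best. The proof is in Appendix C.

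## 4 A Joint Private Test

Let $Z$ have density proportional to $e^{-g(|z|)}$. It is Laplace under pure DP and Gaussian under zCDP. The algorithm reads rewards only through two procedures. Each call uses fresh pulls and fresh noise, and sample sizes are rounded up.

- $\mathsf{Est}(a,\omega,\ell)$ pulls arm $a$ a total of $n=\lceil2h(\omega,\ell)\rceil$ times, with reward sum $Y$. It returns $(Y+Z)/n$ clipped to $[0,1]$.
- $\mathsf{Check}(S,\tilde\mu,n,\omega)$ pulls each $a\in S$ a total of $n_a$ times, with reward sum $Y_a$. It accepts if
$$\sum_{a\in S}|Y_a-n_a\tilde\mu_a|+Z\le\omega\min_{a\in S}n_a .$$

**Lemma 2.** *An algorithm that accesses rewards only through $\mathsf{Est}$ and $\mathsf{Check}$ is $\epsilon$-DP, respectively $\rho$-zCDP.*

The one-arm version of Eq. (1) and its inverse are
$$V(n;p,q)=\min_{q\le z\le p}\{g(n(z-q))+n\,\mathrm{kl}(z,p)\},\qquad M(p,q,\ell)=\min\{n\ge0:V(n;p,q)\ge\ell\}.$$

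**Lemma 3.** *Let $\eta\in(0,1]$. The following hold on every Bernoulli instance.*

*(a) $\mathsf{Est}(a,\omega,\ell)$ is within $\omega$ of $\mu_a$ with probability at least $1-4e^{-\ell}$.*

*(b) Let $a,b\in S$ satisfy $\mu_a\ge\mu_b$ and $p:=\tilde\mu_b-\omega>q:=\tilde\mu_a+\omega$. Then $\mathsf{Check}$ accepts with probability at most $(4/\eta)^3e^{-W(n_b,n_a;p,q)/(1+\eta)}$. If instead $p$ is any number with $\mu_a\ge p>q$, the same bound holds with $V(n_a;p,q)$ in place of $W$.*

*(c) Suppose $|\tilde\mu_a-\mu_a|\le\omega'$ and $n_a\ge h(\omega',\ell)$ for all $a\in S$, and $3\omega'\sum_an_a\le\omega\min_an_a$. Then $\mathsf{Check}$ rejects with probability at most $2(|S|+1)e^{-\ell}$.*

**Why the Noise Is Shared.** Take two arms with gap $\Delta$ and $n$ pulls each, with $\rho$ very small. Independent Gaussian noise on the two sums gives the exponent $\min_{k_1+k_2=n\Delta}\rho(k_1^2+k_2^2)=\rho n^2\Delta^2/2$. The transportation cost is $\rho n^2\Delta^2$, and $\mathsf{Check}$ attains it.

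## 5 Sampling Rule and Upper Bound

Let $\mathsf{Med}(S,\omega,\beta)$ be Median Elimination [Even-Dar et al., 2006] run with $\mathsf{Est}$. It makes at most $C_\beta|S|h(\omega,1)$ pulls. With probability at least $1-\beta$, it returns an arm whose mean is within $\omega$ of the best in $S$ (Appendix D).

Fix $\eta\in(0,1/10]$. With the constant $C_0\ge1$ of Lemma 7, set
$$\zeta=\frac{\eta}{8C_0},\quad m=\Big\lceil\frac1{\eta\zeta^2}\Big\rceil,\quad\beta=\frac\eta m,\quad\zeta'=\frac{\zeta\eta}{12m^2},\quad\ell_0=\log\frac{4m}\beta,\quad B=\frac{6(1+\eta)}\eta .$$
A last constant $A=A(\chi,\eta)$ is chosen large in Appendix E.

**Algorithm 1.** *Input:* the risk $\delta$, the privacy budget, and a starting scale $H_0>0$.

Draw $U$ uniformly in $[0,1)$. For $j=0,1,\dots$, run a *round* with budget $G=16H_0e^{(j+U)/\eta}$, and abort it as soon as its number of pulls reaches $G$.

A round starts with $S=[K]$ and $\lambda=\log\log(G/H_0)$. At the start of each *level* $r$, it sets
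$$\omega=\zeta2^{-r},\quad\omega'=\zeta'2^{-r},\quad s=|S|,\quad x=s\,c_r,\quad\ell=(1+\eta)L+\log_+(G/x)+A .$$

*Stage 1.* For $r=0,1,\dots$, while $|S|>m$:

1. (Pilot) Set $\tilde\mu_a=\mathsf{Est}(a,\omega',\ell_0)$ for all $a\in S$.
2. (Reference) Set $u=\mathsf{Est}\big(\mathsf{Med}(S,\omega,\beta),\,\omega,\,\ell+B\log s\big)$.
3. Go through the arms $a\in S$ with $u-\tilde\mu_a\ge2^{-r}$, as long as $|S|>m$. Remove $a$ from $S$ if $\mathsf{Check}(\{a\},\tilde\mu,n,\omega)$ accepts, where $n_a=(1+\eta)M(u-2\omega,\tilde\mu_a+\omega,\ell)+h(\omega',\ell_0)$.

*Stage 2.* For $r=0,1,\dots$ (the counter restarts):

4. (Pilot) Set $\tilde\mu_a=\mathsf{Est}(a,\omega',\ell_0+\log_+(G/x)+B\lambda)$ for all $a\in S$. Go to the next level unless some $b\in S$ has $\tilde\mu_b-\tilde\mu_a\ge2^{-r}$ for all other $a\in S$.
5. Let $n^0$ minimize $T^0=\sum_{a\in S}n^0_a$ subject to $W(n^0_b,n^0_a;\tilde\mu_b-\omega,\tilde\mu_a+\omega)\ge\ell+B\lambda$ for all $a\ne b$.
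6. Set $n_a=(1+\eta)n^0_a+\eta T^0/m+h(\omega',\ell_0)$. If $\mathsf{Check}(S,\tilde\mu,n,\omega)$ accepts, stop and recommend $b$.

**Theorem 4.** *Algorithm 1 is private, and it is $\delta$-correct on all Bernoulli instances. If $\mu\in[\chi,1-\chi]^K$ and $H_0\le h_{\max}$, then*
$$\mathbb E_\mu[\tau]\le(1+C\eta)\,\Phi(\mu,\delta)+C_\eta(H+R),\qquad R=h\big(\Delta_{\min},\log\log(16h_{\max}/H_0)\big).$$
*The choice $H_0=h(1,1)$ needs no knowledge of $\mu$, and gives $R\le2h(\Delta_{\min},\log\log(16/\Delta_{\min}))$.*

In the definition of $\mathrm{OPT}$ we may take $H_0=h_{\max}$, for which $R\le2H$. Theorems 1 and 4 and Eq. (3) then give our main result.

**Corollary 5.** *Under $\epsilon$-DP and under $\rho$-zCDP, $\Phi/C\le\mathrm{OPT}\le C\Phi$ for all $\delta\le1/4$. Moreover,*
$$\lim_{\delta\to0}\ \sup_{\sigma>0,\ K\ge2,\ \mu\in[\chi,1-\chi]^K}\Big|\frac{\mathrm{OPT}(\mu,\delta)}{\Phi(\mu,\delta)}-1\Big|=0 .$$

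For a single algorithm, the remainder $R$ has the right order at every privacy level. The non-private form of this fact is due to Farrell [1964].

**Proposition 6.** *For every private $\delta$-correct algorithm on two arms and every integer $J\ge C$, there is $r\in(J,2J]$ such that $\mathbb E[\tau]\ge h(2^{-r},\log r)/C$ on the means $(1/2,\,1/2-2^{-r})$.*

**Comparison with Jourdan and Azize [2025].** Their guarantee is asymptotic, holds for a fixed instance and budget, and concerns pure DP. Ours is non-asymptotic and uniform, has leading constant $1$, and also covers zCDP. Their algorithm needs no bound $\chi$ and is practical. The constants in ours are large.

## 6 Example: Evenly Spaced Means

Let $\mu_a=3/4-(a-1)/(2K)$. Without privacy, the weights $\Delta_a^{-2}$ concentrate on the first few arms, and splitting the risk between scales costs only a constant factor.

In the high-privacy regime the weights are $\Delta_a^{-1}$. They sum to $(2+o(1))K\log K$, and each of the $\Theta(\log K)$ scales carries $O(K)$. As $\sigma\to0$, the constraint $W_a(n)\ge\ell$ becomes $\sigma\Delta_a\min(n_{a^\star},n_a)\ge\ell^{1/\gamma}$. Any split of the risk gives at most $\delta(\log K)^{-1+o(1)}$ to all but $o(\log K)$ scales, and the even split attains this.

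Let $\sigma\to0$ first, and then $K\to\infty$ and $\delta\to0$ at any relative speeds. Corollary 5 gives
$$\mathrm{OPT}\sim\frac{2K\log K}{\epsilon}\log\frac{\log K}\delta\quad(\epsilon\text{-DP}),\qquad\mathrm{OPT}\sim2K\log K\sqrt{\frac1\rho\log\frac{\log K}\delta}\quad(\rho\text{-zCDP}).$$
At a fixed risk, the lower bound $T^\star_\epsilon\log(1/(3\delta))$ of Jourdan and Azize is thus too small by a factor of order $\log\log K$. On this instance, the discrepancy is caused by privacy alone.

## 7 Conclusion

The program in Eq. (2) gives the sample complexity of private BAI for Bernoulli means bounded away from $0$ and $1$. It is correct up to constants for all $\delta\le1/4$, and uniformly sharp as the risk vanishes. The privacy definition enters only through its group-privacy cost.

We do not treat means that approach the boundary, or other reward families. Our zCDP lower bound also does not cover the definitions in which the differing reward is fixed in advance by its time index [Azize and Basu, 2024].

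## A Related Work

**Private Bandits and Tests.** Azize et al. [2023, 2024] proved the first instance-dependent lower bounds for private fixed-confidence BAI. The divergence behind $W^\epsilon_a$ is due to Azize et al. [2025]. Jourdan and Azize [2025] brought it to BAI, and Lemma 9 is a high-probability form of their coupling through an intermediate distribution. Azize and Basu [2024] study regret under zCDP. Jacobsen et al. [2026] find optimal pure-DP rates for two simple hypotheses, and Chen et al. [2026] study the fixed-budget problem.

**Gap Entropy.** Chen and Li [2016] conjectured that the non-private complexity is governed by an optimal split of the risk between scales. Aronow et al. [2026] and Yao et al. [2026] proved this for Gaussian arms, up to constant factors.

**Borrowed Techniques.**

- Budgeted rounds with risk proportional to $x/G$ come from Chen et al. [2017].
- Appendix E.2 follows the strategy of Aronow et al.: hard and easy arms, a product bound, and an exponential moment.
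- Windows of sample counts appear in the lower bounds of both these papers, and permutation symmetry in Simchowitz et al. [2017].
- The reference arm is from Karnin et al. [2013], and verifying a pilot estimate is from Karnin [2016].
- The randomly shifted geometric budgets are a standard device in online search [Kao et al., 1996].

## B Transportation Costs

For $t\ge1$ we have $t\,h(\Delta,\ell)\le h(\Delta/t,\ell)\le t^2h(\Delta,\ell)$. Hence $2\le c_{r+1}/c_r\le4$ and $c_{r(a)}/4\le h_a\le c_{r(a)}$.

**Lemma 7.** *Let $0<q<p<1$ and $\Delta=p-q$.*

*(a) $W$ and $V$ are continuous and nondecreasing in the sample sizes. Multiplying the sizes by $t\ge1$ multiplies them by at least $t$. Also $W(n_1,n_2)\le V(n_2)$, and $W\ge\ell$ if $n_1,n_2\ge8h(\Delta,\ell)$.*

*Suppose now that $p,q\in[\chi,1-\chi]$.*

*(b) $h(\Delta,\ell)/C\le M(p,q,\ell)\le8h(\Delta,\ell)$.*

*(c) There is $C_0=C_0(\chi)\ge1$ such that, if $\xi\le1/C_0$ and $|p'-p|,|q'-q|\le\xi\Delta$, then $W((1+C_0\xi)n;p',q')\ge W(n;p,q)$. The same holds for $V$.*

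*(d) For $\eta\in(0,1]$, $W(C_\eta n,(1+\eta)n;p,q)\ge V(n;p,q)$.*

*Proof.* (a) We have $g(tk)\ge tg(k)$, and $V$ is the case $u=p$ of Eq. (1). For the last claim, either $(p-z_1)+(z_2-q)\ge\Delta/2$, or one of $z_1-u$ and $u-z_2$ is at least $\Delta/4$. Use the $g$ term in the first case and Pinsker's inequality in the second.

(b) Use (a) and $V(n)\le\min\{g(n\Delta),Cn\Delta^2\}$.

(c) The increasing affine map from $[q',p']$ onto $[q,p]$ has slope at most $1/(1-2\xi)$ and moves each point by at most $\xi$. Since $\mathrm{kl}(z,u)=\int_u^z\frac{z-y}{y(1-y)}\,dy$, it multiplies each distance and each $\mathrm{kl}$ term by at most $1+C_0\xi$. Apply it to a minimizer of the left side.

(d) Let $\xi=\eta/C_0$, and take any $(z_1,u,z_2)$ in Eq. (1). If $p-u\le\xi\Delta$, the objective is at least $V((1+\eta)n;u,q)\ge V(n;p,q)$, by (c). Otherwise it is at least $\min\{g(n_1\xi\Delta/2),\,n_1\xi^2\Delta^2/2\}$. For $n_1=C_\eta n$, this dominates the bound on $V(n)$ used in (b). ∎

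Write $M_a(\ell)=M(\mu^\star,\mu_a,\ell)$. For $S\ni a^\star$, let $T_S(\ell)$ be the least value of $\sum_{a\in S}n_a$ such that $W_a(n)\ge\ell$ for all $a\in S\setminus\{a^\star\}$. Then $M_a(1)\le8h_a$ and $T_S(1)\le16H$.

If $f$ is $M_a$, $T_S$ or $h(\Delta,\cdot)$, then $f$ is nondecreasing and $f(\ell)/\ell$ is nonincreasing. Therefore
$$f(\ell+t)\le(1+t/\ell)f(\ell)\le f(\ell)+tf(1)\qquad(\ell\ge1,\ t\ge0).\tag{5}$$

Fix an optimal $n^{\rm opt}$ in Eq. (2). There is a probability vector $\pi$ on the scales such that
$$W_a(n^{\rm opt})\ge\ell_a^\pi:=L+\log(1/\pi_{r(a)})\quad\text{for all }a\ne a^\star.$$
Since $W\le V$, every $S\ni a^\star$ satisfies
$$T_S(L)+\sum_{a\notin S}M_a(\ell^\pi_a)\le\Phi.\tag{6}$$

**Lemma 8.** *Let $\Psi=\sum_{a\ne a^\star}M_a(\ell_a)$, with $\ell_a$ as in Eq. (3). Then $\Psi\le\Phi+8H$, and Eq. (3) holds.*

*Proof.* We have $\ell_a\le\ell_a^\pi+\pi_{r(a)}/p_{r(a)}$ and $\sum_ah_a\pi_{r(a)}/p_{r(a)}\le H$. Eqs. (5) and (6) give the first claim. Eq. (6) also gives $\Phi\ge H/C$, so $\Psi\le C\Phi$. Conversely, the allocation $n_a=8h(\Delta_a,\ell_a)$ with $n_{a^\star}=\max_{a\ne a^\star}n_a$ is feasible in Eq. (2). Conclude with Lemma 7(b). ∎

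## C Lower Bound

### C.1 Change of Measure

**Lemma 9.** *Consider a private algorithm. Let $\mu,\mu'\in[\chi,1-\chi]^K$ agree outside $S$. Let $E$ be a set of finite outputs on which $N_a\le n_a$ for all $a\in S$.*

*(a) If $|\mu_a-\mu'_a|\le\Delta$ on $S$, then $|\mathbb P_\mu(E)-\mathbb P_{\mu'}(E)|\le C\big(\sum_Sn_a/h(\Delta,1)\big)^{1/2}$.*

*(b) Let $z\in[\chi,1-\chi]^S$, $\theta\in(0,1)$ and*
$$I=g\Big(\sum_Sn_a|\mu_a-z_a|\Big)+\sum_Sn_a\mathrm{kl}(z_a,\mu'_a).$$
*If $\mathbb P_\mu(E)\ge\theta$, then $\mathbb P_{\mu'}(E)\ge e^{-(1+\theta)I-C_\theta}$.*

*Proof.* We may round the $n_a$ down. Let $f(X)$ be the probability of $E$ on the table $X$. In a row $a\in S$, it depends only on the first $n_a$ entries. Call these entries *relevant*.

(a) Let $n=\sum_Sn_a$. Changing one entry changes $f$ by at most $\sigma$; for zCDP this is Pinsker's inequality. A maximal coupling of each relevant entry therefore gives the bound $\sigma n\Delta$. Pinsker's inequality for the relevant entries gives the bound $C\sqrt n\Delta$. Conclude with $n/h(\Delta,1)\ge\frac12\min\{n\Delta^2,\sigma n\Delta\}$ and $\min(1,y)\le\sqrt y$.

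(b) Set $\varphi=\theta/8$, $k=\sum_Sn_a|\mu_a-z_a|$ and $k_0=4/(\theta\varphi^2)$. If $k<k_0$, replace $z$ by $\mu$. This raises $I$ by at most $Ck_0$, because $\mathrm{kl}$ is Lipschitz on $[\chi,1-\chi]^2$. So we may assume $k=0$ or $k\ge k_0$.

Draw $X$ under $\mu$. Obtain $X'$ by coupling each relevant entry maximally, and independently, with $\mathrm{Ber}(z_a)$. The number $D$ of changed entries has mean $k$ and variance at most $k$.

Let $\Lambda$ be the log-likelihood ratio of $z$ to $\mu'$ on the relevant entries of $X'$. It has mean $I_2=\sum_Sn_a\mathrm{kl}(z_a,\mu_a')$ and variance at most $CI_2$. By Chebyshev's inequality, the event
$$\mathcal G=\{D\le(1+\varphi)k,\ \ \Lambda\le(1+\theta)I_2+C_\theta\}$$
has probability at least $1-\theta/2$. Hence $\mathbb E[f(X)\mathbf 1_{\mathcal G}]\ge\theta/2$.

Group privacy gives
$$f(X')\ge f(X)^{1+1/\varphi}e^{-(1+\varphi)g(D)}.$$
This is immediate for pure DP. For zCDP, tables at distance $D$ satisfy $D_\alpha\le\alpha\rho D^2$ [Bun and Steinke, 2016, Proposition 1.9], and we apply Hölder's inequality with $\alpha=1+\varphi$.

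Finally, $\mathbb P_{\mu'}(E)=\mathbb E[e^{-\Lambda}f(X')]$. Restrict to $\mathcal G$, use $(1+\varphi)^3\le1+\theta$, and apply Jensen's inequality. This gives the lower bound $(\theta/2)^{1+1/\varphi}e^{-(1+\theta)I-C_\theta}$. ∎

Let $\mathcal C$ be the event that the algorithm stops and recommends $a^\star$, the best arm of $\mu$. For a $\delta$-correct algorithm,
$$\mathbb P_{\mu'}(\mathcal C)\le\delta\quad\text{whenever }\mu'_a\ge\mu'_{a^\star}\text{ for some }a\ne a^\star.\tag{7}$$
Ties are covered because $\mathbb P_{\mu'}(\mathcal C,\tau\le n)$ is continuous in $\mu'$. Raising arm $a$ to $\mu^\star$ and applying Lemma 9(a) gives
$$\mathbb P_\mu(\mathcal C,\ N_a\le y\,h_a)\le\delta+C\sqrt y\qquad(y>0).\tag{8}$$

### C.2 Proof of Theorem 1

Relabel the arms uniformly at random before running the algorithm. This preserves privacy and correctness, and $\mathbb E_\mu[\tau]$ becomes the average over labelings. Arms with equal means are now exchangeable.

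We may assume $\mathbb E_\mu[\tau]<\infty$, so that $\mathbb P_\mu(\mathcal C)\ge1-\delta$. Eq. (8) with a small constant $y$ gives $\mathbb E N_a\ge h_a/C$, hence $\mathbb E\tau\ge H/C$. For the other bound, assume $\mathbb E\tau\le\Phi$ and $\eta\le1/10$.

**Step 1: Heavy and light arms.** Let $m_1=\lceil C_\eta/\eta\rceil$, with $C_\eta$ from Lemma 7(d). Let $S$ consist of $a^\star$ and the arms with $M_a(\ell_a)>\Psi/m_1$. There are at most $m_1$ of the latter.

Put $y=\log(m_1+1)$ and build an allocation as follows. On $S$, take an optimal allocation for $T_S(L+y)$, and add $\eta\Psi+C_\eta H$ pulls of $a^\star$. Give $(1+\eta)M_a(\ell_a+y)$ pulls to each $a\notin S$.

By Lemma 7(d) and Eq. (5), $W_a\ge\ell_a+y$ outside $S$. The sum in Eq. (2) is therefore at most $(m_1+1)\delta e^{-y}=\delta$, so the allocation is feasible. Eq. (5) and Lemma 8 give
$$(1-2\eta)\Phi\le T_S(L)+\sum_{a\notin S}M_a(\ell_a)+C_\eta H.\tag{9}$$

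**Step 2: The cost of the risk.** We claim that
$$\sum_{a\in S}\mathbb EN_a\ge(1-\delta-4\eta)T_S(L)-C_\eta H,\qquad\mathbb EN_a\ge(1-\delta-2\eta)M_a(L)-C_\eta h_a .\tag{10}$$
Both claims are trivial if $L\le C_\eta$, so let $L$ be large.

Write $T=T_S(L)$, which we may assume positive. Round each $N_a$, $a\in S$, up to a multiple $n_a$ of $\eta T/(m_1+1)$. If $\sum_SN_a\le(1-3\eta)T$, then $n$ is one of at most $C_\eta$ grid points, and $n/(1-\eta)$ is infeasible for $T_S(L)$. Hence $W_a(n)\le(1-\eta)L$ for some $a\in S\setminus\{a^\star\}$.

Fix such a grid point and arm. Let $\mu'$ move $a$ and $a^\star$ to the minimizing $u$ in Eq. (1). Let $\theta$ be $\eta$ divided by our bound on the number of grid points. Suppose $\mathcal C\cap\{N_{a^\star}\le n_{a^\star},N_a\le n_a\}$ had $\mathbb P_\mu$-probability at least $\theta$. Then Lemma 9(b) would give $\mathbb P_{\mu'}(\mathcal C)\ge e^{-(1-\eta^2)L-C_\eta}>\delta$, contradicting Eq. (7).

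A union bound yields $\mathbb P_\mu(\sum_SN_a\le(1-3\eta)T)\le\delta+\eta$, which proves the first claim. For the second, argue in the same way with the single threshold $n_a=(1-\eta)M_a(L)$, with $\theta=\eta$, and with $a$ raised to $\mu^\star$.

**Step 3: The cost of many scales.** For an integer $t$, let *class $t$* be the set of scales with $e^{-t-1}<p_r\le e^{-t}$. Set
$$t_1=t_0+4\log L+\log_+(\Phi/H),$$
where $t_0=t_0(\chi,\eta)$ is large. Fix $t\ge t_1$ and put
$$\ell=L+t,\qquad j=\lceil e^{t/2}\rceil,\qquad Q=2^{\lfloor j/10\rfloor}.$$
Since $\ell\le e^{t/4}+t$, we have $Q\ge e^{3\ell}$.

List the scales of the class as $r_1>r_2>\cdots$. Call an arm *cheap* if
$$\mathbb P_\mu\big(N_a\le(1-\eta)M_a(\ell)\big)>2\delta+\eta .$$

*Claim: at most $C_\eta\ell e^{t-\eta\ell/2}$ scales $r_i$ with $i>2j$ contain a cheap arm.*

We may assume that the class has more than $2j$ scales.

*Creating exchangeable arms.* Let $c=c_{r_j}$, and let $\nu$ be the number of arms of scale $r_j$. Then
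$$\nu c\ge Hp_{r_j}\ge Hp_{r_1}/e\ge c_{r_1}/(4e),$$
so $\nu\ge2^{j-5}$. Also $\mathbb E\tau\le e^tH\le e^{2t+1}\nu c$. Hence at least half of these arms have $\mathbb EN_i\le Qc$.

Their means lie in an interval of length $2^{-r_j}$. Cut it into $Q^8$ equal pieces. Since $2^{j-6}\ge Q^9$, one piece contains a set $P$ of $Q$ such arms. Let $\mu'$ give all the arms of $P$ the mean $v$ of one of them.

By Markov's inequality, $\max_{i\in P}N_i\le Q^3c$ except with $\mathbb P_\mu$-probability $1/Q$. Moreover $h(2^{-r_j}Q^{-8},1)\ge Q^8c$. Lemma 9(a) then gives, for every set $E$ of finite outputs,
$$\mathbb P_{\mu'}(E)\ge\mathbb P_\mu(E)-C/Q.\tag{11}$$

*Transferring a window to these arms.* Let $a$ be cheap, of scale $r_i$ with $i>2j$. Define its *window*
$$J_a=\big(h_a/\ell,\ (1-\eta)M_a(\ell)\big].$$
Eqs. (8) and (11) give $\mathbb P_{\mu'}(\mathcal C,N_a\in J_a)\ge\eta/2$.

Let $\mathcal N$ count the arms $i\in P$ with $N_i\in J_a$. Set $\psi=e^{-(1-\eta/2)\ell}$ and
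$$E=\{\tau<\infty,\ N_a\in J_a,\ \mathcal N+1\le\psi Q\}.$$
Let $\mu''$ be $\mu'$ with arm $a$ raised to $v$. Under $\mu''$, the $Q+1$ arms of $P\cup\{a\}$ are exchangeable. In any outcome, at most $\psi Q$ of them can play the role of $a$ in $E$. Hence $\mathbb P_{\mu''}(E)\le\psi$.

Since $\mu_a<v<\mu^\star$, we have $V((1-\eta)M_a(\ell);v,\mu_a)\le(1-\eta)\ell$. Lemma 9(b) with $\theta=\eta/4$ therefore forces $\mathbb P_{\mu'}(E)<\eta/4$. As $\psi Q\ge2$, we obtain $\mathbb P_{\mu'}(\mathcal C,\ \mathcal N\ge\psi Q/2)\ge\eta/4$. Exchangeability within $P$ now gives
$$\mathbb P_{\mu'}(\mathcal C,\ N_i\in J_a)\ge\eta\psi/8\qquad\text{for every }i\in P.\tag{12}$$

*Summing over scales.* Choose one cheap arm from each scale counted in the claim, and fix $i\in P$. The window of scale $r$ lies in $(c_r/(4\ell),\,8\ell c_r]$. So each number belongs to at most $C\ell$ windows, and all the windows lie below $8\ell2^{-j}c$.

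Raise arm $i$ to $\mu^\star$. Eq. (7) and Lemma 9(a) give
$$\mathbb P_{\mu'}(\mathcal C,\ N_i\le8\ell2^{-j}c)\le\delta+C\sqrt{\ell2^{-j}}\le2\delta .$$
Summing Eq. (12), the number of chosen arms is at most $C\ell\delta/(\eta\psi)=C_\eta\ell e^{t-\eta\ell/2}$. This proves the claim.

**Step 4: Conclusion.** In a class $t\ge t_1$, call a scale *exceptional* if it is among the first $2j$ or contains a cheap arm. Each scale of the class contributes at most $8(\ell+1)He^{-t}$ to $\Psi$. All exceptional scales together contribute at most
$$\sum_{t\ge t_1}8(\ell+1)He^{-t}\big(2j+C_\eta\ell e^{t-\eta\ell/2}\big)\le C_\eta H,$$
where we used $t\le\ell\le e^{t/4}+t$. Every other arm of these classes satisfies
$$\mathbb EN_a\ge(1-2\delta-2\eta)M_a(L+t)\ge(1-2\delta-2\eta)M_a(\ell_a)-8h_a .$$

For the classes $t<t_1$, use Eq. (10). Replacing $M_a(\ell_a)$ by $M_a(L)$ on these classes loses at most $8H(t_1+1)$. This is at most $\eta\Phi+C_\eta H$, because $L\le(C\Phi/H)^2$.

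Sum these bounds over $a\notin S$, add the first bound of Eq. (10), and apply Eq. (9). We get $\mathbb E\tau\ge(1-2\delta-7\eta)\Phi-C_\eta H$. Rescaling $\eta$ finishes the proof. ∎

### C.3 Proof of Proposition 6

Let $\ell=\frac14\log J$ and $M_r=M(1/2,1/2-2^{-r},\ell)$. Suppose that $\mathbb E\tau\le M_r/4$ on each of the $J$ instances.

By Markov's inequality and Eq. (8), there is a constant $y>0$ such that $\{\tau<\infty,\ yc_r<N_2\le M_r\}$ has probability at least $1/8$ on instance $r$. By Lemma 9(b), this event has probability at least $J^{-1/2}/C$ on the means $(1/2,1/2)$.

Since $M_r\le8\ell c_r$, an outcome belongs to at most $C\ell$ of these $J$ events. Thus $\sqrt J\le C\log J$, which is false for large $J$. Conclude with Lemma 7(b). ∎

## D Privacy and Concentration

**Proof of Lemma 2.** Treat all the noisy statistics and the algorithm's other random choices as released. Along any history, the differing entry enters at most one statistic, and shifts it by at most $1$. Which statistic this is depends only on the earlier releases.

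The likelihood ratio therefore has at most one nontrivial factor. For Laplace noise it is at most $e^\epsilon$. For $\mathcal N(0,1/(2\rho))$ noise, its conditional moment of order $\alpha$ is at most $e^{\alpha(\alpha-1)\rho}$. The output is a post-processing of the releases. ∎

**Proof of Lemma 3.** Parts (a) and (c) follow from Hoeffding's inequality and $\mathbb P(|Z|\ge k)\le2e^{-g(k)}$. In (c), the test accepts whenever every empirical mean is within $\omega'$ of its expectation and $|Z|\le\omega'\sum_an_a$.

For (b), let $y_a=Y_a/n_a$. Acceptance implies
$$n_b(p-y_b)_++n_a(y_a-q)_+\le|Z|.$$
Let $u$ be the projection of $\mu_b$ on $[q,p]$. Let $z_1$ be the projection of $y_b$ on $[u,p]$, and $z_2$ that of $y_a$ on $[q,u]$.

If $z_1>u$, then $\mu_b\le u<z_1\le y_b$. If $z_2<u$, then $y_a\le z_2<u\le\mu_a$. Hence, on acceptance,
$$W(n_b,n_a;p,q)\le g(|Z|)+n_b\mathrm{kl}(y_b,\mu_b)+n_a\mathrm{kl}(y_a,\mu_a).$$
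The three terms are independent, and each exceeds $t$ with probability at most $2e^{-t}$. For the last two, this is Chernoff's bound. Each therefore has exponential moment at most $4/\eta$ at the parameter $1/(1+\eta)$. Apply Markov's inequality. For $V$, take $u=p$ and drop arm $b$. ∎

**Median Elimination.** In phase $i\ge1$, estimate every remaining arm with accuracy $\omega_i=\frac\omega8(3/4)^{i-1}$ and failure probability $\beta2^{-i}/3$. Keep the better half, rounded up.

Except with probability $\beta2^{-i}$, the best remaining arm is estimated accurately and fewer than half of the estimates fail. The best remaining mean then drops by at most $2\omega_i$, and $\sum_i2\omega_i=\omega$. The total cost is at most $C|S|h(\omega,1)\sum_i(8/9)^i(i+\log(1/\beta))$.

## E Upper Bound

Privacy follows from Lemma 2. Set $\kappa=(4/\eta)^3e^{-A}\delta^{1+\eta}$, and take $A$ large enough that $\kappa\le1/20$ and $4e^{-A}\le\beta$. Appendices E.1 and E.2 hold on all Bernoulli instances.

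### E.1 One Level

Fix a round with budget $G$. Each pilot makes at least $c_r$ pulls per active arm. Hence $\sum x\le G$, where the sum is over the levels whose pilot fits in the budget. Only those levels can remove or recommend an arm.

In Stage 1, call the reference *valid* if $u\le\mu^\star+\omega$. Call a check of arm $a$ *early* if $\Delta_a\le\omega$; this includes $a=a^\star$. An early check under a valid reference has $\mu_a\ge u-2\omega$. By Lemma 3, conditionally on the past,
$$\mathbb P(\text{invalid reference})\le\kappa s^{-B}\frac xG,\qquad\mathbb P(\text{such a check accepts})\le\kappa\frac xG.\tag{13}$$

Now suppose that $a^\star$ is active at the start of the level. If the round is aborted during the level, we let the level run to its end in the analysis. Call the level *good for $a$* if $|u-\mu^\star|\le2\omega$, $|\tilde\mu_a-\mu_a|\le\omega'$, and the check of $a$ accepts if it is run. By Lemma 3, this has conditional probability at least $1-4\beta\ge15/16$.

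A good level with $r\ge r(a)+1$ removes $a$ or ends Stage 1. For $a\ne a^\star$, let $I_{a,r}$ indicate that level $r$ of Stage 1 starts with both $a$ and $a^\star$ active. Then $\mathbb EI_{a,r}\le\min\{1,16^{r(a)+1-r}\}$. Hence, for every $y>0$,
$$\sum_{r\ge0}\mathbb E[I_{a,r}]\,(1+|r-r(a)|)\,h(2^{-r},y)\le C\,h(\Delta_a,y).\tag{14}$$

### E.2 Correctness

Condition on $U$. If $a^\star$ reaches Stage 2, Lemma 3(b) bounds the probability of a wrong recommendation in the round by $\kappa e^{-B\lambda}$. In round $j$ we have $e^\lambda\ge j+2$, so these bounds sum to at most $\kappa$.

Let $F$ be the event that the round removes $a^\star$ and recommends an arm. Give arm $a$ the weight $w_a=\min\{1,\zeta^2h_a/G\}$, with $w_{a^\star}=1$. Call the arms of weight $1$ *hard* and the others *easy*. Let $k$ be the number of hard arms, $t$ the total weight of the easy arms, and $\Theta=k+t$.

At every level whose pilot fits, $h(\omega,1)\le c_r/\zeta^2\le G/\zeta^2$. Thus hard arms always have $\Delta_a\le\omega$. An arm removed by a check that is not early has $w_a\le c_r/G$, so such arms have total weight at most $1$. We bound $\mathbb P(F)$ in three ways.

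**First bound.** By Eq. (13), $\mathbb P(F)\le2\kappa$.

**Second bound: $\mathbb P(F)\le C_\eta\Theta^{-B}$.** Let $e_a$ indicate that $a$ is removed by an early check under a valid reference. We first show that $\mathbb E\prod_{a\in J}e_a\le\kappa^{|J|}$ for every set $J$.

Give each $a\in J$ a potential, initially $\kappa$. At each such check of $a$, set its potential to $1$ if the check accepts, and decrease it by $\kappa x/G$ otherwise. The potentials stay nonnegative. By Eq. (13), their product is a supermartingale, which proves the inequality.

It follows that $\mathbb E\prod_a(1+w_ae_a)\le e^{\kappa\Theta}$. Since $1+w\ge2^w$ on $[0,1]$,
$$\mathbb P\Big(\sum_aw_ae_a\ge\Theta/2\Big)\le e^{-\Theta/4}.$$

We may assume $\Theta\ge4m$. Except with probability $(\Theta/4)^{-B}$, all references at levels with $s\ge\Theta/4$ are valid. On $F$, at most $\Theta/4$ arms remain after these levels. If their references are valid, then $\sum_aw_ae_a\ge\Theta-\Theta/4-1\ge\Theta/2$. The bound follows.

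**Third bound: $\mathbb P(F)\le C_\eta kt+e^{-B\lambda}$.** If only hard arms reach Stage 2, a recommendation requires an inaccurate pilot in Step 4. This has probability at most $e^{-B\lambda}$.

Otherwise, an easy arm is active throughout Stage 1. At every level that starts with $a^\star$ and an easy arm active, $x\le(k+1)c_r\sum_{a\text{ easy}}I_{a,r}$. By Eqs. (13) and (14), $a^\star$ is removed at such a level with probability at most $Ck\sum_{a\text{ easy}}h_a/G\le C_\eta kt$.

**Summing over rounds.** Let $\alpha=3/B$, so that $1-2\alpha=1/(1+\eta)$. The geometric mean of the three bounds with exponents $1-2\alpha,\alpha,\alpha$ gives
$$\mathbb P(F)\le C_\eta\,\kappa^{1/(1+\eta)}\Big(\frac{(kt)^\alpha}{(k+t)^3}+e^{-3\lambda}\Big).$$
Among the rounds with a given $k$, the set of easy arms is fixed. Hence $t$ is zero or runs through a geometric progression of ratio at least $2$. The first term sums to at most $C_\eta k^{2\alpha-3}$ over these rounds, and this is summable in $k$. The second term is summable in $j$.

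The total error is at most $C_\eta\kappa^{1/(1+\eta)}$, with a constant that does not depend on $A$. This is at most $\delta$ once $A$ is large enough.

### E.3 Cost of One Round

Now let $\mu\in[\chi,1-\chi]^K$ and $G\ge H$. Put $D=A+2+\log(G/H)$. We show that the expected cost of the round is at most
$$(1+C\eta)\Phi+C_\eta\big(DH+h(\Delta_{\min},\lambda)\big).\tag{15}$$

Smooth the vector $\pi$ of Eq. (6) by setting $\pi'_r=\frac13\sum_{r'}\pi_{r'}2^{-|r-r'|}$, so that $\sum_r\pi'_r\le1$. We have
$$\log_+(G/x)\le\log(G/H)+\log(1/\pi'_r)+H\pi'_r/x .$$
So, at level $r$ of Stage 1 and for every $a\ne a^\star$,
$$\ell\le(1+\eta)\ell^\pi_a+t_{a,r},\qquad t_{a,r}=D+|r-r(a)|+H\pi'_r/x .$$
Use $\sum_aI_{a,r}c_r\le x$, Eqs. (5), (6) and (14), and Lemma 7(b). They give
$$\mathbb E\sum_{a,r}I_{a,r}c_rt_{a,r}\le CDH,\qquad\Gamma:=\mathbb E\sum_{a,r}I_{a,r}h(2^{-r},\ell)\le C\Phi+CDH.\tag{16}$$

**Stage 1 while $a^\star$ is active.** The costs are as follows.

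- The pilots, Median Elimination, the padding $h(\omega',\ell_0)$, the rounding and the term $B\log s$ cost at most $C_\eta x$ per level. By Eq. (14), their expected total is at most $C_\eta H$.
- The rest of a reference costs at most $2\zeta^{-2}h(2^{-r},\ell)$. At least $m$ suboptimal arms are active, so the expected total is at most $2\zeta^{-2}\Gamma/m\le2\eta\Gamma$.
- By Lemma 7(a), every check costs at most $Ch(2^{-r},\ell)$ before padding. Checks at levels that are not good for the checked arm therefore cost at most $C\beta\Gamma$ in expectation.

It remains to count the checks of an arm $a$ at a level that is good for $a$. Such a check removes $a$, and it implies $\Delta_a\ge2^{-r-1}$. The two arguments of $M$ in Step 3 are then within $4\omega\le8\zeta\Delta_a$ of $\mu^\star$ and $\mu_a$. By Lemma 7(c) and Eq. (5), the cost before padding is at most
$$(1+\eta)^2M_a(\ell)\le(1+\eta)^3M_a(\ell_a^\pi)+Cc_rt_{a,r}.$$
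Together with Eq. (16), this part of the round has expected cost at most
$$(1+\eta)^3\,\mathbb E\sum_{a\ne a^\star\text{ removed}}M_a(\ell^\pi_a)+C\eta\Phi+C_\eta DH.\tag{17}$$

**After $a^\star$ is removed.** By Eqs. (13) and (14), this happens with probability at most $CH/G$. A round costs at most $2G$, so the contribution is at most $CH$.

**Stage 2 with $a^\star\in S$.** Call a level *good* if all its pilots are within $\omega'$ of their means and its check accepts if it is run. This has conditional probability at least $1-2\beta$.

Let $r^\star=\max_ar(a)$. A good level with $r\ge r^\star+1$ ends the round. So level $r$ is reached with probability at most $\min\{1,16^{r^\star+1-r}\}$.

Write $\ell+B\lambda=(1+\eta)L+t_r$. Then $t_r\le B\lambda+A+\log(G/h_{\max})+2|r-r^\star|$. Summing over the levels reached, and using $h_{\max}\log(G/h_{\max})\le DH$,
$$\mathbb E\sum_rh(2^{-r},t_r)\le C_\eta\big(h(\Delta_{\min},\lambda)+DH\big).$$

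A level costs at most $(1+2\eta)T^0+C_\eta h(2^{-r},t_r)$, where $T^0=0$ if no check is run. Lemma 7(a) gives
$$T^0\le Cm\big(h(2^{-r},L)+h(2^{-r},t_r)\big).$$
At levels that are not good, the terms in $L$ contribute at most $C\beta m\,h(\Delta_{\min},L)\le C\eta\Phi$ in expectation.

At most one good level runs a check. At that level $b=a^\star$, and Lemma 7(c) gives $T^0\le(1+\eta)T_S((1+\eta)L+t_r)$. If $t_r\le\eta L$, this is at most $(1+C\eta)T_S(L)$. Otherwise, the last display gives $T^0\le C_\eta h(2^{-r},t_r)$.

Given $S$, Stage 2 therefore has expected cost at most
$$(1+C\eta)T_S(L)+C\eta\Phi+C_\eta\big(DH+h(\Delta_{\min},\lambda)\big).$$
Adding Eq. (17) and applying Eq. (6) proves Eq. (15).

### E.4 Summing over Rounds

For $H_0\le h_{\max}\le H\le G$, we have $\lambda\le\log\log(16h_{\max}/H_0)+\log(G/h_{\max})$. By Eq. (5), $h(\Delta_{\min},\lambda)\le R+DH$. So Eq. (15) is at most
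$$(1+C\eta)\Phi+C_\eta(H+R)+D'\log(G/H),\qquad D'=C_\eta H .$$
For all $y\ge H$ we have $D'\log(y/H)\le\eta y+C_\eta H$. Hence there is
$$\Xi=(1+C\eta)\Phi+C_\eta(H+R)\ \ge\ \max\{D',16H\}$$
such that a round with budget $t\Xi$, $t\ge1$, has expected cost at most $\Xi+D'\log t$. By Markov's inequality, this round is aborted with probability at most $(1+\log t)/t$.

The random shift $U$ ensures that the budgets $G_j$ satisfy $\mathbb E\sum_j\phi(G_j)=\eta\int_{16H_0}^\infty\phi(G)\,dG/G$ for every $\phi\ge0$. We split the rounds into three groups.

- The rounds with $G\le\Xi$ cost at most $2G$ each, hence at most $2\eta\Xi$ in expectation.
- The first round with $G>\Xi$ has $t\le e^{1/\eta}$. Its expected cost is at most $\Xi+D'/\eta$.
- Every later round follows an aborted round of budget $t\Xi$ with $t>1$. Its own expected cost is at most $(\Xi+D'/\eta)(1+\log t)$. These rounds contribute at most
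$$\eta\,(\Xi+D'/\eta)\int_1^\infty\frac{(1+\log t)^2}{t^2}\,dt=5\eta\,(\Xi+D'/\eta).$$

In total, $\mathbb E[\tau]\le(1+7\eta)(\Xi+D'/\eta)$, which proves Theorem 4. ∎
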